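\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\title{A $3.36n^2$ Rank Lower Bound for Large $n\times n$ Matrix Multiplication over $\F_2$ and $\Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that, for all sufficiently large $n$, every bilinear scheme for $n\times n$ matrix multiplication with coefficients in $\F_2$ or $\Z$ uses more than $3.36n^2$ multiplications. This covers all ternary schemes. The best earlier bound known to us, over any field, is $3n^2-o(n^2)$, whose leading term is the number of variables of the tensor. The proof rests on an inequality, valid over every infinite field, for the set of products on which a subspace of inputs is active. We also show that $n\times2$ by $2\times n$ multiplication over $\F_2$ or $\Z$ has rank at least $n^2+(\frac12-o(1))n\log_2n$, although $n^2+2n$ multiplications suffice when the entries commute.
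\end{abstract}

\noindent\textbf{Keywords.} Matrix multiplication; tensor rank; lower bounds; Koszul flattenings; linear codes.

\section{Introduction}

The schemes of Strassen \cite{Strassen1969} and Laderman \cite{Laderman1976} have integer coefficients, so they apply over every ring and can be used recursively. Recent work on $3\times3$ matrices stays within this class. Sun \cite{Sun2026} gave a ternary scheme with $23$ multiplications and $56$ additions, and Karunaratne and Idamekorala \cite{KI2026} lowered the addition count to $55$. Tomar, Rousseau and Rudich \cite{TRR2026} proved that $23$ multiplications are necessary over $\F_2$, and hence over $\Z$. For large $n$, the best lower bound we know for this class is Shpilka's $3n^2-o(n^2)$ \cite{Shpilka2003}. Landsberg \cite{Landsberg2014} reached the same leading term over $\mathbb C$. These bounds leave open whether one multiplication for each of the $3n^2$ input and output entries is asymptotically enough.

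This paper shows that, with integer coefficients, it is not.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$, every bilinear scheme over $\F_2$ or $\Z$ for multiplying two $n\times n$ matrices has more than $3.36n^2$ products.
\end{theorem}

For inner dimension two the rank is $n^2+o(n^2)$ \cite{BrockettDobkin1976}, and the corresponding question concerns the second term. With commuting entries, Winograd's algorithm uses $n^2+2n$ multiplications \cite{Winograd1968}. Bilinear integer schemes need a superlinear second term.

\begin{theorem}\label{thm:thin}
Every bilinear scheme over $\F_2$ or $\Z$ for multiplying an $n\times2$ matrix by a $2\times n$ matrix has at least $n^2+(\frac12-o(1))n\log_2 n$ products.
\end{theorem}

Section~\ref{sec:method} states the support inequality behind Theorem~\ref{thm:main}. Section~\ref{sec:bound} deduces the theorem from it, and Section~\ref{sec:expanded} proves the inequality. Section~\ref{sec:thin} proves Theorem~\ref{thm:thin} by an independent count.

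The constant $3.36$ is not claimed to be optimal, and we give no explicit threshold for $n$. Both theorems pass through reduction modulo $2$. They say nothing about schemes with arbitrary complex coefficients, schemes that divide by $2$, or algorithms that use commutativity of the entries.

\section{Model and notation}
\label{sec:model}

Write $M_n$ for the space of $n\times n$ matrices. A \emph{scheme} with $R$ products is an identity
\begin{equation}\label{eq:scheme}
 \tr(ABC)=\sum_{r\in\Omega}u_r(A)\,v_r(B)\,w_r(C),\qquad |\Omega|=R,
\end{equation}
where $u_r,v_r,w_r$ are nonzero linear forms on $M_n$. Comparing coefficients gives the Brent equations. If $w_r(C)=\tr(W_rC)$, then \eqref{eq:scheme} says that $AB=\sum_r u_r(A)v_r(B)W_r$. An integer scheme reduces to a scheme over $\F_2$ with at most as many products. A scheme over $\F_2$ is also a scheme over its algebraic closure.

The identities $\tr(ABC)=\tr(BCA)=\tr(C^TB^TA^T)$ permute the three positions of a scheme in all six ways without changing $\Omega$. We therefore state results for the middle position and use them in all three.

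Work over a field. For $N\subseteq\Omega$, let $\rho_U(N)$, $\rho_V(N)$ and $\rho_W(N)$ be the dimensions spanned by the forms $u_r$, $v_r$ and $w_r$ with $r\in N$. The \emph{support} of a subspace $Y\subseteq M_n$ in the middle position is
\[
 \supp Y=\{r\in\Omega: v_r|_Y\ne0\}.
\]
Supports in the other positions are defined with $u_r$ and $w_r$. Let $\col Y$ be the dimension spanned by all columns of all matrices in $Y$, and define $\row Y$ likewise.

Put $N=\supp Y$. If $u_r(A)=0$ for every $r\in N$, then $AY=0$ by \eqref{eq:scheme}. If $w_r(C)=0$ for every $r\in N$, then $YC=0$. Together with a dimension count, this gives
\begin{equation}\label{eq:spans}
 \rho_U(N)\ge n\col Y,\qquad \rho_W(N)\ge n\row Y,\qquad \dim Y\le \col Y\cdot\row Y .
\end{equation}
Finally, $R(Y)$ denotes the tensor rank of $\tr(ABC)$ restricted to $M_n\times Y\times M_n$.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lll@{}}
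\toprule
Source & Coefficients & Lower bound \\
\midrule
Lafon--Winograd (see \cite[Chapter 17]{BCS1997}) & any field & $2n^2-1$ \\
Bshouty~\cite{Bshouty1989} & $\F_2$ & $2.5n^2-o(n^2)$ \\
Bl\"aser~\cite{Blaser1999} & any field & $2.5n^2-3n$ \\
Shpilka~\cite{Shpilka2003} & $\F_2$ & $3n^2-o(n^2)$ \\
Landsberg~\cite{Landsberg2014} & $\mathbb C$ & $3n^2-o(n^2)$ \\
This paper & $\F_2$ & $3.36n^2$ for large $n$ \\
\bottomrule
\end{tabular}
\caption{Lower bounds on the rank of $n\times n$ matrix multiplication. Every row also applies to integer schemes.}
\end{table}

\section{Proof Method}
\label{sec:method}

The set of products that are active on a subspace $Y$ has three ranks: the dimension of $Y$, and the ranks of its forms in the other two positions. Each is a lower bound on the size of the set. Our main tool says that, after $Y$ is shrunk slightly, the three bounds add.

\begin{theorem}[Support inequality]\label{thm:support}
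There is a sequence $\varepsilon_n\to0$ with the following property. For every $n\times n$ scheme over an infinite field and every subspace $Y\subseteq M_n$, there is a subspace $Y^*\subseteq Y$ with $\dim Y^*\ge\dim Y-\varepsilon_nn^2$ whose support $N$ satisfies
\[
 |N|\ \ge\ \dim Y+\rho_U(N)+\rho_W(N)-\varepsilon_nn^2 .
\]
\end{theorem}

For $Y=M_n$, this and \eqref{eq:spans} give $3n^2-o(n^2)$. To go further we evaluate a binary scheme at a random matrix of \emph{low} rank. About half of the products survive, but their sum has low rank. This forces some subspace of dimension about $0.16n^2$ or more to be supported on the other half. Theorem~\ref{thm:support} then produces further subspaces with short supports, and these do not fit into $3.36n^2$ products.

Several ingredients are borrowed. Averaging the weights of a binary code is the coding method of \cite{BrownDobkin1980,Shpilka2003}; Shpilka applies it to invertible matrices. The Koszul flattenings of Section~\ref{sec:expanded} are due to Landsberg and Ottaviani \cite{LO2015}. Keeping a low-degree polynomial nonzero on few coordinates follows \cite{Blaser1999,Landsberg2014}. Lemma~\ref{lem:compress} starts from the Wong-sequence and power-series arguments for matrix spaces in \cite{IKQS2015,BJP2018}. Lemma~\ref{lem:growth} is a linear form of the local LYM inequality, and Lemma~\ref{lem:extra} uses the substitution method \cite{BCS1997}. The new work lies in making these tools apply to an arbitrary subspace $Y$, since the scheme dictates which subspaces occur.

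\section{The $3.36n^2$ lower bound}
\label{sec:bound}

Suppose that Theorem~\ref{thm:main} fails. For each $n$ in an infinite set, fix a scheme over $\F_2$ with $R\le3.36n^2$. All subspaces in this section are taken over the algebraic closure of $\F_2$. The argument has three stages: find one subspace with short support, derive two inequalities for the shortest supports, and show that these are incompatible.

\begin{lemma}\label{lem:start}
In one of the three positions there is a subspace $Y$ with
\[
 \dim Y\ge0.16n^2-o(n^2),\qquad |\supp Y|-\dim Y\le1.61n^2+o(n^2).
\]
\end{lemma}

\begin{proof}
Let $j=\lceil\sqrt n\rceil$ and $A=\sum_{i=1}^j x_iy_i^T$, with independent uniform vectors $x_i,y_i\in\F_2^n$. If $f$ is a nonzero linear form over $\F_2$ whose coefficient matrix has rank $h$, then $\mathbb E(-1)^{f(A)}=2^{-hj}\in(0,2^{-j}]$. Hence $H=\{r:u_r(A)=1\}$ satisfies $\mathbb E|H|\le R/2$.

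Call an index \emph{light} if its form $u_r$ occurs at most $n^{3/2}$ times in the scheme. The other indices carry $O(\sqrt n)$ distinct forms. The common kernel of those forms has dimension $n^2-O(\sqrt n)$ and is supported on light indices. By Theorem~\ref{thm:support} and \eqref{eq:spans}, there are at least $3n^2-o(n^2)$ light indices.

Each index lies in $H$ with probability $\frac12-o(1)$. If $u_r\ne u_{r'}$, the two indicators have covariance at most $2^{-j}$. The number of light indices in $H$ therefore has variance at most $Rn^{3/2}+R^22^{-j}=o(n^4)$. By Chebyshev's inequality, $|H|\ge\frac32n^2-o(n^2)$ with probability $1-o(1)$. Conditioned on this event, the mean of $|H|$ is at most $(1+o(1))R/2$. We can thus fix $A$ with
\[
 1.5n^2-o(n^2)\le|H|\le1.68n^2+o(n^2).
\]

The bilinear form $\tr(ABC)=\sum_{r\in H}v_r(B)w_r(C)$ in $B,C$ has rank $n\rank A=o(n^2)$. Sylvester's rank inequality gives
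\[
 \rho_V(H)+\rho_W(H)\le|H|+o(n^2).
\]
By symmetry assume $\rho_V(H)\le|H|/2+o(n^2)$. The common kernel $Y$ of the forms $v_r$, $r\in H$, has dimension at least $n^2-|H|/2-o(n^2)$, and its support avoids $H$. So $|\supp Y|-\dim Y\le R-n^2-|H|/2+o(n^2)$. Both claims follow.
\end{proof}

For the second stage, let $\mathcal S$ be the set of all limits, along sequences with $n\to\infty$, of the pairs
\[
 \Bigl(\frac{\dim Y}{n^2},\ \frac{|\supp Y|-\dim Y}{n^2}\Bigr),
\]
where $Y$ is a subspace in any position of the fixed scheme of size $n$. This set is compact. For $0\le x\le1$ define
\[
 t(x)=\max\{1-m/2:\ (x',m)\in\mathcal S,\ x'\ge x\}.
\]
The function $t$ is nonincreasing and, by compactness, upper semicontinuous. Lemma~\ref{lem:start} gives $t(0.16)\ge0.195$.

\begin{lemma}\label{lem:two}
Let $0<x\le1$ and $\tau=t(x)>0$. Then $\tau\le1$ and
\begin{align}
 \tau&\le0.36\,(x^{-1/2}-1),\label{eq:upper}\\
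 2t(\tau)&\ge0.64+x-\tau.\label{eq:next}
\end{align}
\end{lemma}

\begin{proof}
Choose subspaces $Y$ whose pairs converge to $(x',m)$, where $x'\ge x$ and $m=2-2\tau$. We may take them in the middle position. Replace each by the subspace $Y^*$ of Theorem~\ref{thm:support}, and let $N$ be its support. We pass to subsequences freely, so that all normalized quantities converge. The replacement preserves $x'$ and cannot increase $m$. It cannot decrease $m$ either, by the definition of $t(x)$. Thus $|N|/n^2\to x'+m$.

Let $X$ be the common kernel of the $u_r$ with $r\in N$, and let $Z$ be that of the $w_r$ with $r\in N$. Denote the limits of
\[
 \dim X/n^2,\qquad \dim Z/n^2,\qquad \col Y^*/n,\qquad \row Y^*/n
\]
by $y,z,c,c'$. Theorem~\ref{thm:support} gives $m\ge(1-y)+(1-z)$. With \eqref{eq:spans}, we obtain
\begin{equation}\label{eq:yz}
 y+z\ge2\tau,\qquad cc'\ge x .
\end{equation}

One of $y,z$ is at least $\tau$, say $y$; in particular $\tau\le1$. The support of $X$ avoids $N$. So $X$ gives a point $(y,m')\in\mathcal S$ with
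\[
 m'\le3.36-(x'+m)-y\le1.36-x+\tau .
\]
Since $t(\tau)\ge1-m'/2$, this proves \eqref{eq:next}.

The proof of \eqref{eq:upper} treats $y$ and $z$ alike. Apply Theorem~\ref{thm:support} to $X$, obtaining $X^*$ with support $N'$ disjoint from $N$. Let $\gamma$ be the limit of $\col X^*/n$. Since $X^*Y^*=0$, we have $\row X^*\le n-\col Y^*$, and hence $y\le\gamma(1-c)$. In the first position, \eqref{eq:spans} reads $\rho_W(N')\ge n\col X^*$. Therefore
\[
 |N'|-\rho_V(N')\ge(y+\gamma-o(1))n^2 .
\]
The common kernel $Y'$ of the $v_r$, $r\in N'$, contains $Y^*$, and
\[
 |\supp Y'|-\dim Y'\le R-|N'|-n^2+\rho_V(N')\le(2.36-y-\gamma+o(1))n^2 .
\]
The definition of $t(x)$ now forces $m\le2.36-y-\gamma$, that is, $y+\gamma\le0.36+2\tau$. Multiplying by $1-c$ and using $y\le\gamma(1-c)$ gives
\[
 y\le(0.36+2\tau)\,\psi(c),\qquad\text{where }\psi(c)=\frac{1-c}{2-c}.
\]
By symmetry $z\le(0.36+2\tau)\psi(c')$. The function $\psi$ is concave and decreasing on $[0,1]$, and $(c+c')/2\ge\sqrt x$. So \eqref{eq:yz} gives $\tau\le(0.36+2\tau)\psi(\sqrt x)$. This rearranges to \eqref{eq:upper}.
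\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x$ be the largest number in $[0,1]$ with $t(x)\ge x$. It exists by semicontinuity, and $x\ge0.16$. Put $\tau=t(x)\ge x$. By \eqref{eq:upper}, $\tau\le0.54$.

We have $t(\tau)\le x$. This is clear if $\tau=x$. Otherwise $t(\tau)\le t(x')<x'$ for every $x'\in(x,\tau]$. Now \eqref{eq:next} gives $x\ge0.64-\tau$, and hence $\tau\ge0.32$.

Inequality \eqref{eq:next} also shows $t(\tau)>0$, so \eqref{eq:upper} applies at $\tau$. Together they give
\begin{equation}\label{eq:final}
 \tau+\frac{0.72}{\sqrt\tau}\ \ge\ 1.36+x\ \ge\ \max\{2-\tau,\ 1.52\}.
\end{equation}
The left side is convex in $\tau$. The right side is linear on each of $[0.32,0.48]$ and $[0.48,0.54]$. At all three endpoints the left side is strictly smaller than the right side; Section~\ref{sec:repro} gives the exact arithmetic. Hence \eqref{eq:final} fails throughout $[0.32,0.54]$, a contradiction.
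\end{proof}

\section{Expanded proof of the support inequality}
\label{sec:expanded}

Throughout this section $K$ is an infinite field. We first find $Y^*$ on which certain flattenings have nearly the largest rank that its zero blocks permit. We then bound $R(Y^*)$ from below and compare it with the size of the support.

For a space $\cY$ of linear maps on $E$ and a subspace $P\subseteq E$, every member of $\cY$ has rank at most $\codim P+\dim\cY P$. Here $\cY P$ is the span of all images. The best bound of this form can be far from the maximum rank. The gap almost disappears on a subspace of small codimension.

\begin{lemma}\label{lem:compress}
Let $\cY\subseteq\operatorname{Hom}(E,E')$ be a subspace with maximum rank $g$, where $\dim E,\dim E'\le d$. There are a subspace $\cY'\subseteq\cY$ of codimension $O(d^{7/4})$ and a subspace $P\subseteq E$ such that
\[
 \codim P+\dim\cY'P\le g+d^{3/4}.
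\]
\end{lemma}

\begin{proof}
Take $b\in\cY$ of rank $g$, with kernel $V$ and image $I$. Let $b^+:E'\to E$ invert $b$ from $I$ onto a complement of $V$, and vanish on a complement of $I$.

Let $y\in\cY$, $v\in V$, and let $\lambda$ be an indeterminate. Since $K$ is infinite, $b+\lambda y$ has rank at most $g$. The map $b^+(b+\lambda y)$ has rank at least $g$, so the two maps have the same kernel over $K((\lambda))$. The second map kills $\sum_{j\ge0}(-\lambda b^+y)^jv$, and therefore so does the first. Comparing coefficients gives $y(b^+y)^{j-1}v\in I$ for all $j\ge1$. Substitute a linear combination of $y_1,\dots,y_j\in\cY$ for $y$ and extract the multilinear coefficient:
\begin{equation}\label{eq:sym}
 \sum_{\sigma\in S_j}y_{\sigma(j)}b^+y_{\sigma(j-1)}b^+\cdots b^+y_{\sigma(1)}v\ \in\ I .
\end{equation}

A \emph{path} of length $j$ is a sequence $v_0,\dots,v_j$ with $v_0\in V$ and $v_i=b^+y_iv_{i-1}$, where $y_i\in\cY$ kills $v_0,\dots,v_{i-2}$. For a path, every term of \eqref{eq:sym} with $v=v_0$ and $\sigma\ne\mathrm{id}$ vanishes. Indeed, at the first $i$ with $\sigma(i)\ne i$ we have $\sigma(i)>i$, so $y_{\sigma(i)}v_{i-1}=0$. Hence $y_jv_{j-1}\in I$.

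We build sets $\Gamma_j$ with $|\Gamma_j|\le j\sqrt d$, and sets $Z_j$ of endpoints of paths of length $j$ whose earlier vertices lie in $\Gamma_j$. Start with $\Gamma_0=\emptyset$ and $Z_0=V$. At step $j$, let $L_j$ be the span of $Z_j$, and let $\cY_j$ consist of the maps in $\cY$ that kill $\Gamma_j$. Each such map extends each of these paths, so $\cY_jL_j\subseteq I$.

Choose $z_1,z_2,\dots\in Z_j$ for as long as each choice raises the dimension of $\sum_i\cY_jz_i$ by more than $\sqrt d$. There are at most $\sqrt d$ choices. Call the final sum $J_j$, and put
\[
 \Gamma_{j+1}=\Gamma_j\cup\{z_1,z_2,\dots\},\qquad Z_{j+1}=\{b^+yz_i: y\in\cY_j,\ i=1,2,\dots\}.
\]
Then $bL_{j+1}=J_j$. For each $z\in Z_j$, the requirement $yz\in J_j$ imposes at most $\sqrt d$ linear conditions on $y\in\cY_j$. Taking a basis of $L_j$ from $Z_j$, we see that $yL_j\subseteq J_j$ imposes at most $d^{3/2}$ conditions.

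Let $\ell=\lceil d^{1/4}\rceil$ and $\cY'=\{y\in\cY_\ell: yL_j\subseteq J_j\text{ for all }j<\ell\}$. Its codimension is at most $2\ell d^{3/2}$. Put $P_j=L_0+\dots+L_j$. Some $j<\ell$ has $\dim P_{j+1}-\dim P_j\le d^{3/4}$. For this $j$, the space $\cY'P_j$ lies in $bP_{j+1}$, which has dimension $\dim P_{j+1}-\dim V$. Since $g=\dim E-\dim V$, we may take $P=P_j$.
\end{proof}

Fix an integer $s\ge2$, and put $k=s^2$ and $\Lambda^p=\Lambda^pK^k$. From now on, constants in $O(\cdot)$ depend only on $k$. Elements of $K^n$ are row vectors. For $0\le p<k$ and a tuple $\mathbf b=(b_1,\dots,b_k)$ of matrices, the Koszul flattening is
\[
 \kappa_p(\mathbf b):\Lambda^p\otimes K^n\to\Lambda^{p+1}\otimes K^n,\qquad
 \xi\otimes a\mapsto\sum_{i=1}^k(e_i\wedge\xi)\otimes ab_i .
\]
For a subspace $Y\subseteq M_n$, define
\[
 g_p(Y)=\max_{\mathbf b\in Y^k}\rank\kappa_p(\mathbf b),\qquad
 h_p(Y)=\min_{P\subseteq K^n}\Bigl\{\tbinom kp\codim P+\tbinom k{p+1}\dim PY\Bigr\}.
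\]

\begin{lemma}\label{lem:regular}
Every subspace $Y\subseteq M_n$ has a subspace $Y^*$ of codimension $O(n^{15/8})$ such that
\begin{equation}\label{eq:regular}
 g_p(Y^*)\ge h_p(Y^*)-O(n^{7/8})\qquad(0\le p<k).
\end{equation}
\end{lemma}

\begin{proof}
For each $p$, apply Lemma~\ref{lem:compress} to $\kappa_p(Y^k)$. The resulting subspace has a preimage of codimension $O(n^{7/4})$ in $Y^k$. Let $Y'$ consist of those $b\in Y$ for which every tuple with one entry $b$ and all other entries zero lies in all these preimages. Then $Y'$ has codimension $O(n^{7/4})$ in $Y$.

Put $\mathcal K=\kappa_p((Y')^k)$. On subspaces $S\subseteq\Lambda^p\otimes K^n$, the function $\codim S+\dim\mathcal KS$ has minimum at most $g_p(Y)+O(n^{3/4})$. It is submodular, so its minimizers are closed under sums. The space $\mathcal K$ is stable under the action of $\mathrm{GL}_k(K)$, and hence so is the largest minimizer $S$. Invariance under diagonal matrices gives $S=\bigoplus_{|I|=p}e_I\otimes P_I$. Invariance under permutation matrices makes all $P_I$ equal to one subspace $P$. Then $\mathcal KS=\Lambda^{p+1}\otimes PY'$, and so
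\[
 h_p(Y')\le g_p(Y)+O(n^{3/4}).
\]

Repeat the passage from $Y$ to $Y'$ a total of $\lceil n^{1/8}\rceil$ times. Each $g_p$ is nonincreasing along the resulting chain, and $\sum_pg_p\le2^kn$. At some step this sum drops by only $O(n^{7/8})$. Let $Y^*$ be the subspace obtained at that step.
\end{proof}

Different zero blocks of $Y^*$ call for different values of $p$. The next lemma lets us add their contributions. Given a finite set $N$ and nonzero vectors $\nu_r\in K^k$ for $r\in N$, put
\[
 F_p=\bigoplus_{r\in N}\nu_r\wedge\Lambda^p .
\]
For a subspace $X\subseteq K^N$, let $F_p(X)\subseteq F_p$ be the span of the vectors $(x_r\,\nu_r\wedge\xi)_{r\in N}$ with $x\in X$ and $\xi\in\Lambda^p$.

\begin{lemma}\label{lem:growth}
The ratio $\dim F_p(X)/\binom{k-1}p$ is nondecreasing for $0\le p<k$, and it equals $\dim X$ at $p=0$.
\end{lemma}

\begin{proof}
The value at $p=0$ is immediate. Choose a hyperplane $G\subset K^k$ containing none of the $\nu_r$. Then $\nu_r\wedge\Lambda^p=\nu_r\wedge\Lambda^pG$, which identifies $F_p$ with $K^N\otimes\Lambda^pG$. Under this identification, $F_p(X)\wedge G\subseteq F_{p+1}(X)$.

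Fix a basis of $G$. Index the monomials of $F_p$ by pairs $(r,I)$, where $I\subseteq\{1,\dots,k-1\}$ has size $p$. Order them first by $r$ and then by $\sum_{i\in I}2^i$. If $(r,I)$ is the leading monomial of an element of $F_p(X)$ and $i\notin I$, then $(r,I\cup\{i\})$ is the leading monomial of an element of $F_{p+1}(X)$. The dimension of a subspace is its number of leading monomials. Double counting gives $(k-1-p)\dim F_p(X)\le(p+1)\dim F_{p+1}(X)$, as required.
\end{proof}

\begin{lemma}\label{lem:rank}
If $Y^*$ satisfies \eqref{eq:regular}, then
\[
 R(Y^*)\ge\dim Y^*+n\col Y^*+n\row Y^*-8n^2/s-O(n^{15/8}).
\]
\end{lemma}

\begin{proof}
Take an identity $AB=\sum_ru_r(A)v_r(B)W_r$ with $R(Y^*)$ terms, valid for $A\in M_n$ and $B\in Y^*$. The forms $v_r$ span the dual of $Y^*$. Choose a basis among them, and give $Y^*$ the dual basis.

\emph{Removing products.} For each $p$, some minor of $\kappa_p(\mathbf b)$ of order $g_p(Y^*)$ is a nonzero polynomial of degree $O(n)$ in the coordinates of $\mathbf b$. Pick one of its monomials and keep the $O(n)$ basis vectors that it involves. Keep at most $2n$ more to preserve the column span and the row span of $Y^*$. Let $Y^\circ$ be the span of all vectors kept, and put $N=\{r:v_r|_{Y^\circ}\ne0\}$. Then
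\begin{equation}\label{eq:short}
 |N|\le R(Y^*)-\dim Y^*+O(n).
\end{equation}
The chosen minors remain nonzero polynomials on $(Y^\circ)^k$. Since $K$ is infinite, we can fix $\mathbf b\in(Y^\circ)^k$ such that $\kappa_p=\kappa_p(\mathbf b)$ has rank $g_p(Y^*)$ for every $p$, and $\nu_r=\sum_iv_r(b_i)e_i$ is nonzero for every $r\in N$.

For a subspace $P\subseteq K^n$, let $X_P\subseteq K^N$ consist of the vectors $(u_r(A))_{r\in N}$ for which all rows of $A$ lie in $P$. Define
\[
 \Phi:F_p\to\Lambda^{p+1}\otimes M_n,\qquad(\eta_r)_r\mapsto\sum_{r\in N}\eta_r\otimes W_r .
\]
It sends $(u_r(A)\nu_r\wedge\xi)_r$ to $\sum_i(e_i\wedge\xi)\otimes Ab_i$. The $n$ rows of $A$ vary independently, so
\begin{equation}\label{eq:image}
 \dim\Phi(F_p(X_P))=n\dim\kappa_p(\Lambda^p\otimes P)\le n\tbinom k{p+1}\dim PY^* .
\end{equation}

\emph{A chain of minimizers.} Let $P_p$ attain the minimum defining $h_p(Y^*)$. Equivalently, it minimizes
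\[
 f_p(P)=\lambda_p\codim P+\dim PY^*,\qquad\lambda_p=\frac{p+1}{k-p}.
\]
These subspaces are nested. Indeed, with $e=\dim P_{p-1}-\dim(P_{p-1}\cap P_p)$, submodularity gives
\[
 f_{p-1}(P_{p-1}\cap P_p)+f_p(P_{p-1}+P_p)\le f_{p-1}(P_{p-1})+f_p(P_p)-(\lambda_p-\lambda_{p-1})e ,
\]
which forces $e=0$. Write $a_p=\dim P_p$ and $q_p=\dim P_pY^*$. Comparing $P_{p-1}$ with $P_p$ in $f_{p-1}$, then $P_s$ with $0$ in $f_s$, and then $P_{k-1}$ with $K^n$ in $f_{k-1}$, we obtain
\begin{equation}\label{eq:slopes}
 a_p-a_{p-1}\le\frac{k-p+1}p\,(q_p-q_{p-1}),\qquad q_s\le\frac{3n}s,\qquad n-a_{k-1}\le\frac nk .
\end{equation}

\emph{Adding along the chain.} Put $D_p=\dim F_p(X_{P_p})/\binom{k-1}p$. Restricting $\kappa_p$ to $\Lambda^p\otimes P_p$ lowers its rank by at most $\binom kp\codim P_p$. So \eqref{eq:regular} gives
\[
 \dim\kappa_p(\Lambda^p\otimes P_p)\ge\tbinom k{p+1}q_p-O(n^{7/8}).
\]
The codimension of $F_p(X_{P_{p-1}})$ in $F_p(X_{P_p})$ is at least the codimension of its image under $\Phi$ in $\Phi(F_p(X_{P_p}))$. By \eqref{eq:image}, this is at least $n\binom k{p+1}(q_p-q_{p-1})-O(n^{15/8})$. Divide by $\binom{k-1}p$ and apply Lemma~\ref{lem:growth} to $X_{P_{p-1}}$. For $s<p<k$ we get
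\begin{align*}
 D_p-D_{p-1}&\ge\frac{nk}{p+1}(q_p-q_{p-1})-O(n^{15/8})\\
 &\ge n\Bigl(1-\frac2s\Bigr)(a_p+q_p-a_{p-1}-q_{p-1})-O(n^{15/8}).
\end{align*}
The second line uses the first inequality of \eqref{eq:slopes} and $\frac k{k+1}\cdot\frac p{p+1}\ge1-\frac2s$.

A matrix $A$ killed by all $u_r$ with $r\in N$ satisfies $AY^\circ=0$. Hence Lemma~\ref{lem:growth} gives
\[
 D_s\ge\dim X_{P_s}\ge n(a_s-n+\col Y^*).
\]
Sum the increments, and use $a_{k-1}+q_{k-1}\le2n$ and the last two inequalities of \eqref{eq:slopes}. The result is
\begin{equation}\label{eq:top}
 D_{k-1}\ge n\col Y^*+nq_{k-1}-8n^2/s-O(n^{15/8}).
\end{equation}

Finally, $F_{k-1}$ has dimension $|N|$. The matrices $W_r$, $r\in N$, span every product $AB$ with $B\in Y^\circ$, so $\dim\Phi(F_{k-1})\ge n\row Y^*$. The subspace $F_{k-1}(X_{P_{k-1}})$ has dimension $D_{k-1}$, and by \eqref{eq:image} its image has dimension at most $nq_{k-1}$. Therefore
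\[
 |N|\ge D_{k-1}+n\row Y^*-nq_{k-1}.
\]
Combining this with \eqref{eq:short} and \eqref{eq:top} proves the lemma.
\end{proof}

The last lemma converts any slack in \eqref{eq:spans} into removable products.

\begin{lemma}\label{lem:extra}
In any scheme, a subspace $Y$ with support $N$ satisfies
\[
 |N|\ge R(Y)+\bigl(\rho_U(N)-n\col Y\bigr)+\bigl(\rho_W(N)-n\row Y\bigr).
\]
\end{lemma}

\begin{proof}
The terms in $N$ compute $\tr(ABC)$ for $B\in Y$. The space $X_0=\{A:AY=0\}$ has codimension $n\col Y$ and contains the common kernel of the $u_r$, $r\in N$. The restrictions of these forms to $X_0$ therefore span a space of dimension $\rho_U(N)-n\col Y$. Let $I\subseteq N$ index a basis of it.

For $i\in I$, choose $A\in X_0$ with $u_i(A)=1$ and $u_j(A)=0$ for the other $j\in I$. Then
\[
 v_i\otimes w_i=-\sum_{r\in N\setminus I}u_r(A)\,v_r\otimes w_r\qquad\text{on }Y\times M_n .
\]
Substituting these identities removes the terms in $I$ and changes only the first factors of the other terms. Since $v_i|_Y\ne0$, the same identity puts $w_i$ in the span of the remaining $w_r$. Thus $\rho_W(N\setminus I)=\rho_W(N)$.

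Repeat the elimination in the third position, using the space $\{C:YC=0\}$. It removes $\rho_W(N)-n\row Y$ further terms. At least $R(Y)$ terms must remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
Take $Y^*$ from Lemma~\ref{lem:regular}, and let $N$ be its support. Lemmas~\ref{lem:rank} and~\ref{lem:extra} give
\[
 |N|\ge\dim Y+\rho_U(N)+\rho_W(N)-8n^2/s-O(n^{15/8}).
\]
The implied constants depend only on $s$, and not on the field, the scheme or $Y$. Letting $s$ grow sufficiently slowly with $n$ proves the theorem.
\end{proof}

\section{Compact proof for inner dimension two}
\label{sec:thin}

For earlier lower bounds on this format, see \cite{HopcroftKerr1971,CHL2023,Yang2026}. The argument here adapts the Hamming bound of coding theory.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Take a shortest scheme over $\F_2$, with $n^2+e$ products. We may assume $e\le n\log_2n$. Write the two input forms of product $r$ as pairs $\alpha_r=(\alpha_r^1,\alpha_r^2)$ and $\beta_r=(\beta_r^1,\beta_r^2)$ of vectors in $\F_2^n$, one vector for each inner index. The product is the $2\times2$ block matrix $\alpha_r\otimes\beta_r$ with blocks $\alpha_r^i(\beta_r^j)^T$. By minimality, the products are linearly independent. Their span contains the output space $\mathcal D=\{\operatorname{diag}(X,X):X\in M_n\}$ with codimension $e$.

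Fix $0<\eta<1$ and subspaces $P,Q\subseteq\F_2^n$ of dimension at most $(1-\eta)n$. Reduce every $\alpha_r^i$ modulo $P$ and every $\beta_r^j$ modulo $Q$. The image $\overline{\mathcal D}$ of $\mathcal D$ has dimension at least $\eta^2n^2$, and codimension at most $e$ in the span of the reduced products. For each of the three nonzero $z\in\F_2^2$, consider the products whose reduced left factor lies in $(\F_2^n/P)\otimes z$. Their span meets $\overline{\mathcal D}$ only in zero, so it has dimension at most $e$. The same holds for right factors. Hence there are at least $\eta^2n^2-6e$ indices $r$ for which $\alpha_r^1,\alpha_r^2$ are independent modulo $P$ and $\beta_r^1,\beta_r^2$ are independent modulo $Q$.

Let $h=\lfloor(1-\eta)n/2\rfloor$. Choose $h$ indices successively, taking $P$ and $Q$ to be the spans of the vectors already chosen. This gives at least $(\eta^2n^2-6e)^h/h!$ sets $S$ of size $h$ whose $2h$ vectors $\alpha_r^i$ are independent and whose $2h$ vectors $\beta_r^j$ are independent.

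For such a set, the sum $\sum_{r\in S}\alpha_r\otimes\beta_r$ has blocks $A_iB_j^T$, where $[A_1\ A_2]$ and $[B_1\ B_2]$ have full column rank. Its class modulo $\mathcal D$ determines
\[
 A_1B_2^T,\qquad A_2B_1^T,\qquad A_1B_1^T-A_2B_2^T .
\]
The first two matrices determine the column spaces of $A_1$ and $A_2$. These spaces meet only in zero, so the third matrix splits uniquely into its two terms. The class therefore determines the whole sum, and the sum determines $S$. There are $2^e$ classes, so
\[
 e\ge h\log_2\frac{\eta^2n^2-6e}h=\Bigl(\frac{1-\eta}2-o(1)\Bigr)n\log_2n .
\]
Let $\eta$ tend to zero.
\end{proof}

\section{Reproducibility}
\label{sec:repro}

No step relies on a computer search. The contradiction in \eqref{eq:final} needs $0.72/\sqrt\tau<b(\tau)$ at three points, where $b(\tau)=\max\{2-\tau,1.52\}-\tau$. After squaring, these are comparisons of terminating decimals, and every entry below is exact.
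\[
\begin{array}{cccc}
\toprule
\tau & b(\tau) & 0.72^2/\tau & b(\tau)^2\\
\midrule
0.32 & 1.36 & 1.62 & 1.8496\\
0.48 & 1.04 & 1.08 & 1.0816\\
0.54 & 0.98 & 0.96 & 0.9604\\
\bottomrule
\end{array}
\]
In the proof of Theorem~\ref{thm:main}, the assumption that the coefficients lie in $\F_2$ is used only in Lemma~\ref{lem:start}.

\end{document}
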